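# Sharp Superconvergence Orders on Fixed Meshes for Semilinear Parabolic Control Problems with Moving Active Sets

Claude

*Autonomous unpublished manuscript*

We study control-constrained semilinear parabolic problems with smooth solutions on a convex polygon. The state and costate are piecewise linear and the control is piecewise constant, all on one time-independent mesh of $N$ triangles. The known superconvergence order $h^{3/2}$ corresponds to $N^{-3/4}$. We prove that the best order over all sufficiently fine triangulations, of any shape, is $N^{-1}$, $N^{-6/7}$, or $N^{-3/4}$. It depends only on whether the boundary of the active set sweeps over a single point in no direction, in at most one, or in two. The error measured is the sum of the three supercloseness errors and the $L^2$ errors of the state and costate. We assume local uniform convexity and, in the first two cases, a measure condition and a nondegeneracy condition. In the third case, and on shape-regular meshes in the second, the lower bound $N^{-3/4}$ holds for the control alone.

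## 1. Introduction

A piecewise constant discrete control is often much closer to the elementwise mean $Q_hu$ of the optimal control than to $u$ itself. Estimates of order $h^{3/2}$ for this distance are the basis of recovery techniques; see [1, 2] for elliptic and [3] for linear parabolic equations. For semilinear parabolic equations on quasi-uniform meshes, Dai and Chen [4] obtained

$$\|Q_hu-u_h\|_{L^2(J;L^2)}+\|y_h-R_hy\|_X+\|p_h-R_hp\|_X\le Ch^{3/2}.\tag{1}$$

Here $J=[0,T]$, $R_h$ is the elliptic projection, and $\|\cdot\|_X=\|\cdot\|_{L^\infty(J;L^2)}+\|\cdot\|_{L^2(J;H^1)}$.

Second order is known for other quantities, such as the $L^2$ error of the state and of the control obtained by projecting the discrete costate pointwise; see [5–8] and, for parabolic problems, [9, 10]. That control is not piecewise polynomial on the mesh. For elliptic problems, the half order lost at the boundary of the active set can also be regained by local refinement [11]. In a parabolic problem this boundary moves, and one mesh must serve all its positions. Anisotropic meshes adapted to a whole time interval are used in flow computations [12]. However, we know of no result that determines what such meshes can gain in (1), and of no lower bound for (1) on arbitrary meshes.

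We answer this question for the problem

$$\begin{gathered}\min_{u\in K}\ \mathcal J(u)=\int_0^T\!\!\int_\Omega\big(g(y)-y_dy+j(u)-u_du\big)\,dx\,dt,\\ y_t-\operatorname{div}(A\nabla y)+\phi(y)=f+u\ \text{ in }\Omega_T,\qquad y|_{\partial\Omega}=0,\qquad y(0)=y_0.\end{gathered}\tag{2}$$

Here $\Omega\subset\mathbb R^2$ is a convex polygon, $\Omega_T=\Omega\times(0,T)$, and $K=\{v\in L^2(\Omega_T):v\ge0\}$. This is the problem of [4] with the identity as control operator. The linear terms allow for tracking functionals.

To a solution we attach an integer $r\in\{0,1,2\}$. It is the largest number of independent normal directions in which the boundary of the active set passes over one point with nonzero speed. Let $E_h$ be the left side of (1) plus the $L^\infty(J;L^2)$ errors of $y_h$ and $p_h$. Under assumptions (A1)–(A5) below, the smallest value of $E_h$ over sufficiently fine meshes with at most $N$ triangles has the exact order $N^{-6/(6+r)}$.

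| $r$ | Typical motion | Best order of $E_h$ |
|---|---|---|
| 0 | a curve at rest | $N^{-1}$ |
| 1 | an expanding circle | $N^{-6/7}$ |
| 2 | a translating circle | $N^{-3/4}$ |

Thus, for $r=2$, no grading or stretching of the mesh improves (1). For $r=1$ it can be improved, but only with degenerating triangles. The lower bounds hold for every problem satisfying the assumptions. They rest on the fact that $p_h$ has two time derivatives bounded independently of the mesh. As a result, $u_h$ leaves the constraint with a sharp corner in time, while $Q_hu$ leaves it with a rounded one.

We write $\|\cdot\|_m$ for the norm of $H^m(\Omega)$, and $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. The norms of $L^2(J;L^2)$ and $L^2(J;H^{-1})$ are $\|\cdot\|_T$ and $\|\cdot\|_{-1,T}$. The operators $\nabla$, $\nabla^\perp=(-\partial_2,\partial_1)$, and $D^2$ act in space, and $s^+=\max(s,0)$. The positive constants $c,C$ may depend on the problem but never on the mesh.

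Section 2 contains the assumptions and the scheme, and Section 3 the auxiliary estimates. The lower and upper bounds are proved in Section 4. Section 5 gives examples, and Section 6 concludes.

## 2. The Control Problem and Its Approximation

Let $V=H_0^1(\Omega)$ and $a(v,w)=(A\nabla v,\nabla w)$. The following two assumptions hold throughout.

**(A1)** The matrix $A(x)$ is symmetric, Lipschitz, and uniformly positive definite. The functions $\phi,g$ are in $C^2(\mathbb R)$, with $\phi'\ge0$, $\phi''$ of polynomial growth, and $g''$ bounded. The function $j\in C^3(\mathbb R)$ satisfies $c\le j''\le C$ and $j'(0)=0$. Moreover, $f,y_d\in H^1(J;L^2)$, $u_d\in H^2(J;L^2)$, and $y_0\in H^2\cap V$.

The normalization $j'(0)=0$ only shifts $u_d$ by a constant. The costs in the theorems of [4] therefore correspond to constant $u_d$.

With $\Phi=(j')^{-1}$, the optimality system reads

$$(y_t,w)+a(y,w)+(\phi(y),w)=(f+u,w),\qquad y(0)=y_0,\tag{3}$$

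$$-(p_t,w)+a(p,w)+(\phi'(y)p,w)=(g'(y)-y_d,w),\qquad p(T)=0,\tag{4}$$

$$u=\Phi(z)^+,\qquad z=u_d-p,\tag{5}$$

for all $w\in V$. We fix a solution $(y,p,u)$.

**(A2)** We have $y,p\in H^1(J;H^2)$ and $y(t),p(t)\in C^2(\Omega)$ for all $t$. The switching function $z$ extends to a function in $C^2(\mathbb R^3)$.

We take the extension with compact support, and let $L\ge1$ bound the norms of its space-time gradient and Hessian.

A point $(x,t)\in\Omega_T$ is called *moving* if $z=0$, $z_t\ne0$, and $\nabla z\ne0$ there. We define

$$S(x)=\operatorname{span}\{\nabla z(x,t):(x,t)\text{ is moving}\},\qquad r=\max_{x\in\Omega}\dim S(x).\tag{6}$$

Near a moving point $(x_*,t_*)$, the zero set of $z$ is a $C^2$ graph $t=\sigma(x)$. We call $\sigma$ the *arrival time*. Its gradient at $x_*$ is a nonzero multiple of $\nabla z(x_*,t_*)$.

The remaining assumptions are used only where they are named.

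**(A3)** There is $\varrho>0$ such that, for all $v,w\in K$ within distance $\varrho$ of $u$ in $L^2(\Omega_T)$,

$$\langle\mathcal J'(v)-\mathcal J'(w),v-w\rangle\ge c\|v-w\|_T^2.$$

**(A4)** For all $\varepsilon>0$, $\ |\{(x,t)\in\Omega_T:|z|\le\varepsilon\}|\le C\varepsilon^{5/6}$.

**(A5)** If $r=0$, then $y$ and $p$ do not both vanish identically. If $r=1$, there are a moving point $(x_*,t_*)$, a time $t^*$, and $w\in\{y(t^*),p(t^*)\}$ with $D^2w(x_*)\nabla^\perp z(x_*,t_*)\ne0$.

Assumption (A3) is the local uniform convexity also used in [4]. Assumption (A4) holds, even with exponent $1$, if $(\nabla z,z_t)\ne0$ on the zero set of $z$ in $\overline\Omega\times J$. For $r=1$ and constant $u_d$, (A5) is automatic by Lemma 6.

Let $T_h$ be any conforming triangulation of $\Omega$, with $N$ triangles $\tau$ of diameters $h_\tau$. Put

$$h=\max_\tau h_\tau,\qquad \kappa=\max_\tau h_\tau^2/|\tau|.$$

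No bound on $\kappa$ is assumed. Let $V_h\subset V$ be the space of continuous piecewise linear functions, and let $R_h$ be the $a$-orthogonal projection onto it. Let $Q_h$ take the mean on each triangle, and set $K_h=Q_hK$.

The discrete problem minimizes the cost over $K_h$, with the state computed in $V_h$ from the initial value $R_hy_0$. A *discrete solution* is any triple $(y_h,p_h,u_h)$ with $y_h,p_h\in H^1(J;V_h)$ that satisfies the differential equations in (3)–(4) for all $w\in V_h$, together with

$$y_h(0)=R_hy_0,\qquad p_h(T)=0,\qquad u_h=\Phi\big(Q_h(u_d-p_h)\big)^+.\tag{7}$$

Every local minimizer of the discrete problem gives a discrete solution. Its errors are

$$\begin{aligned}e_h&=\|Q_hu-u_h\|_T,\\ E_h&=e_h+\|y_h-R_hy\|_X+\|p_h-R_hp\|_X+\|y-y_h\|_{L^\infty(J;L^2)}+\|p-p_h\|_{L^\infty(J;L^2)}.\end{aligned}\tag{8}$$

## 3. Preliminary Estimates

For a control $v$, let $y(v),p(v)$ and $y_h(v),p_h(v)$ be the corresponding exact and discrete states and costates. We use the embedding $V\subset L^s(\Omega)$, $s<\infty$, without comment.

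Let $q\ge0$ be bounded in $L^\infty(J;L^4)$, and consider

$$(\xi_t,w)+a(\xi,w)+(q\xi,w)=(F,w).\tag{9}$$

If $\xi$ solves this equation in $V$ or in $V_h$, with $\xi(0)=0$, then

$$\|\xi\|_X\le C\|F\|_{-1,T},\qquad \|\xi_t\|_T+\|\xi\|_{L^\infty(J;H^1)}\le C\|F\|_T.\tag{10}$$

To see this, test with $\xi$, and then with $\xi_t$, using $\|q\xi\|\le C\|\xi\|_1$. The same bounds hold backward in time.

**Lemma 1.** *Let $R>0$. For $\|v\|_T\le R$, the functions $y(v),p(v),y_h(v),p_h(v)$ are bounded in $L^\infty(J;H^1)\cap H^1(J;L^2)$, and the first two also in $L^2(J;H^2)$. If $J'\subset(0,T)$ is a compact interval, every discrete solution with $\|u_h\|_T\le R$ satisfies*

$$\|p_h\|_{H^2(J';L^2)}\le C.\tag{11}$$

*All these bounds are independent of the triangulation.*

*Proof.* Let $\Psi(s)=\int_0^s(\phi-\phi(0))$, so that $\Psi\ge0$. Testing the discrete state equation with $y_{h,t}$ gives

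$$\|y_{h,t}\|^2+\frac d{dt}\Big(\frac12a(y_h,y_h)+\int_\Omega\Psi(y_h)\Big)=(f+v-\phi(0),y_{h,t}).$$

Since $\|R_hy_0\|_1\le C$, this bounds $y_h(v)$. Hence $\phi'(y_h)$ and $\phi''(y_h)$ are bounded in $L^\infty(J;L^s)$ for every $s<\infty$, and (10) bounds $p_h(v)$. The exact solutions are treated in the same way, and elliptic regularity gives their $H^2$ bounds.

For a discrete solution, (7) now shows that $u_h$ is bounded in $H^1(J;L^2)$. We may therefore differentiate the two systems of ordinary differential equations. The function $ty_{h,t}$ solves (9) with

$$q=\phi'(y_h),\qquad F=t(f_t+u_{h,t})+y_{h,t}.$$

So it is bounded in $L^2(J;H^1)$. With $\chi=t(T-t)$, the function $\chi p_{h,t}$ solves the backward equation with the same $q$, zero final value, and

$$F=\chi\big(g''(y_h)y_{h,t}-y_{d,t}-\phi''(y_h)\,p_h\,y_{h,t}\big)-\chi'p_{h,t}.$$

Estimating the triple product by three $L^6$ norms gives $\|F\|_T\le C$. By (10), $(\chi p_{h,t})_t$ is bounded in $L^2(\Omega_T)$, which proves (11). □

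Let $T_H$ range over the uniform refinements of a fixed triangulation, with maximal diameter $H$. The next lemma follows the comparison arguments of [4, 5]. As in [13], we need no angle condition because the mesh refines a regular one.

**Lemma 2.** *Assume (A3), let $T_h$ be any refinement of $T_H$, and put*

$$\hat u=\Phi(Q_hz)^+,\qquad d=\|Q_hu-\hat u\|_T.$$

*If $H+d$ is sufficiently small, the discrete problem has a local minimizer with $E_h\le C(H^2+d)$.*

*Proof.* The space $V_h$ contains the linear finite element space of $T_H$. Best approximation and duality therefore give the first estimate below. The Poincaré inequality on convex sets [14] gives the second, and hence the third:

$$\|w-R_hw\|\le CH^2\|w\|_2,\qquad\|w-Q_hw\|\le h\|\nabla w\|,\qquad\|u-Q_hu\|_{-1,T}\le CH^2.\tag{12}$$

Consider two state–costate pairs $(y_1,p_1)$ and $(y_2,p_2)$ bounded as in Lemma 1. Then $\phi(y_1)-\phi(y_2)=q(y_1-y_2)$ with $q$ as in (9). The equation for $p_1-p_2$ has the coefficient $\phi'(y_2)$ and the source

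$$F=g'(y_1)-g'(y_2)-(\phi'(y_1)-\phi'(y_2))p_1,\qquad \|F\|_{-1,T}\le C\|y_1-y_2\|_T.\tag{13}$$

The last bound is Hölder's inequality with exponents $2,6,6,6$. Thus (10) and (12) give

$$\|p(\hat u)-p\|_T\le C\|\hat u-u\|_{-1,T}\le C(H^2+d).\tag{14}$$

Next, for $v$ in a bounded set, we claim that

$$\|y(v)-y_h(v)\|_T+\|p(v)-p_h(v)\|_T\le CH^2.\tag{15}$$

Suppose that $\xi=w-w_h$ satisfies (9) for test functions in $V_h$, where $w_h(t)\in V_h$ and $w_h(0)=R_hw(0)$. Put $\rho=w-R_hw$, and let $\psi$ solve the discrete backward equation with source $\xi$ and $\psi(T)=0$. Testing that equation with $\xi-\rho\in V_h$ and integrating by parts yields

$$\int_0^T(\xi,\xi-\rho)\,dt=(\rho(0),\psi(0))+\int_0^T\big[(F,\psi)+(\rho,\psi_t-q\psi)\big]dt.$$

By (10), it follows that $\|\xi\|_T\le C(\|\rho\|_T+\|\rho(0)\|+\|F\|_{-1,T})$. We apply this to the state with $F=0$, and then backward in time to the costate with (13). Lemma 1 and (12) give (15).

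Now let $u_h$ minimize the discrete cost over $\{v\in K_h:\|v-u\|_T\le\varrho\}$. A minimizer exists because $j$ is convex and $v\mapsto y_h(v)$ is weak-to-strong continuous in $L^2(\Omega_T)$. The set contains $\hat u$, since $\|\hat u-u\|_T\le d+CH$. Optimality of $u_h$ and the identity $j'(\hat u)=(Q_hz)^+$ give, respectively,

$$\int_0^T(j'(u_h)-u_d+p_h,\hat u-u_h)\,dt\ge0,\qquad\int_0^T(j'(\hat u)-u_d+p,u_h-\hat u)\,dt\ge0.$$

We add these inequalities and use (A3), with $\mathcal J'(v)=j'(v)-u_d+p(v)$. This gives

$$c\|\hat u-u_h\|_T^2\le\int_0^T\big(p(\hat u)-p+p_h-p(u_h),\hat u-u_h\big)dt.$$

By (14) and (15), $e_h\le C(H^2+d)$. In particular $\|u_h-u\|_T<\varrho$, so $u_h$ is a local minimizer in $K_h$.

Finally, with $\rho=y-R_hy$, the function $y_h-R_hy$ solves (9) with zero initial value and $F=u_h-u+\rho_t+q\rho$. By (12) and (A2), $\|F\|_{-1,T}\le C(H^2+d)$. Hence (10) bounds $\|y_h-R_hy\|_X$. The costate is handled in the same way, with the additional source (13). The last two terms of $E_h$ follow from (12) and the embedding $H^1(J;H^2)\subset C(J;H^2)$. □

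The following estimate is related to the known regularity of positive parts of functions; compare [15].

**Lemma 3.** *For $t\in J$ and $s>0$, let $Z_s=\{x\in\Omega:|z(x,t)|\le s|\nabla z(x,t)|\}$. Then, for every $\gamma>0$,*

$$|Z_s\cap\{|\nabla z|\ge\gamma\}|\le Cs/\gamma,\qquad\int_{Z_s}|\nabla z|^2dx\le Cs.\tag{16}$$

*Proof.* We may assume $\gamma\le L$. Each point of the first set satisfies $|z|\le2s|\partial_iz|$ and $|\partial_iz|\ge\gamma/2$ for $i=1$ or $i=2$. Cover a chord of $\Omega$ parallel to the $x_i$-axis by at most $C/\gamma$ intervals of length $\gamma/(4L)$.

Suppose one interval contains such a point, with $|\partial_iz|=k$ there. Then $k/2\le|\partial_iz|\le3k/2$ on the whole interval. All the points in question satisfy $|z|\le3sk$, so they occupy length at most $12s$. Fubini's theorem gives the first estimate. Multiplying it by $2\gamma$ and integrating over $(0,L)$ gives the second. □

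We turn to the tools for the lower bounds. A function $\psi$ is *$\delta$-flat* on $\tau$ if its values on at least two thirds of the area of $\tau$ lie in one interval of length $\delta$. Given a disc $G\subset\Omega$, the mesh *resolves $\psi$ to within $\delta$* if the triangles $\tau\subset G$ on which $\psi$ is not $\delta$-flat have total area at most $|G|/8$. Chebyshev's inequality, applied first over the triangles and then within each, shows that

$$\text{every mesh resolves }\psi\in L^2(\Omega)\text{ to within }10\,|G|^{-1/2}\|\psi-Q_h\psi\|.\tag{17}$$

**Lemma 4.** *Let $\psi_1,\psi_2$ be $C^1$ near $x_*\in\Omega$, with independent gradients at $x_*$. For every sufficiently small disc $G$ centered at $x_*$, there are $c,h_0>0$ such that the following holds for $h\le h_0$.*

*(i) If the mesh resolves $\psi_i$ to within $\delta_i$ for $i=1,2$, then $N\delta_1\delta_2\ge c$.*

*(ii) If the mesh resolves $\psi_1$ to within $\delta_1$, then $\kappa N\delta_1^2\ge c$.*

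*Proof.* On a small disc, $(\psi_1,\psi_2)$ is injective and its Jacobian is bounded away from zero. Hence, for any intervals $I_1,I_2$,

$$|\{x\in G:\psi_1(x)\in I_1,\ \psi_2(x)\in I_2\}|\le C|I_1||I_2|.$$

For small $h$, the triangles contained in $G$ cover at least half of it. Those on which the assumed flatness holds therefore have total area at least $|G|/4$.

In case (i), each of them satisfies $|\tau|/3\le C\delta_1\delta_2$. In case (ii), each satisfies $|\tau|\le C\delta_1h_\tau\le C\delta_1(\kappa|\tau|)^{1/2}$, so $|\tau|\le C\kappa\delta_1^2$. Summing the areas proves both claims. □

The next lemma is the main step. It says that a small control error forces the front to cross most triangles quickly.

**Lemma 5.** *Let $\sigma$ be the arrival time at a moving point $(x_*,t_*)$. For every sufficiently small disc $G$ centered at $x_*$, there are $C,h_0>0$ with the following property. If $h\le h_0$, then for every discrete solution the mesh resolves $\sigma$ to within $Ce_h^{2/3}$.*

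*The same holds with $\|u-v\|_T$ in place of $e_h$, for every $v\in L^2(\Omega_T)$ that is a polynomial in $x$ of degree at most $\ell$ on each triangle. In this case $C$ also depends on $\ell$.*

*Proof.* We assume $z_t(x_*,t_*)>0$. The argument uses only (5), (7), and (11), so it applies with time reflected in the other case.

Put $w=\Phi(z)$. Choose $G$ and a compact interval $J'\subset(0,T)$ such that $w_t\ge k_0>0$ on $\overline G\times J'$, $\nabla\sigma\ne0$ on $\overline G$, and $\sigma(\overline G)$ lies in the interior of $J'$. For $\tau\subset G$ and $t\in J'$, define

$$\alpha(t)=Q_hu(t)|_\tau,\qquad\beta(t)=\Phi\big(Q_h(u_d-p_h)(t)\big)\big|_\tau,\qquad\Theta(t)=\frac{|\tau\cap\{\sigma<t\}|}{|\tau|}.$$

Then $u_h|_\tau=\beta^+$, the function $\Theta$ is continuous, and

$$\alpha'(t)=\frac1{|\tau|}\int_{\tau\cap\{\sigma<t\}}w_t\,dx.\tag{18}$$

Choose $t_1<t_2$ with $\Theta(t_1)=1/6$ and $\Theta(t_2)=5/6$. The function $\sigma$ is $(t_2-t_1)$-flat on $\tau$, so we must estimate $t_2-t_1$. Since $\sigma$ is bounded, it suffices to treat $e_h\le e_0$ for a fixed $e_0\le1$ chosen below.

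*Step 1: selection of triangles.* We have $\|u_h\|_T\le\|u\|_T+1$, so (11) applies. By Chebyshev's inequality, there is a mesh-independent $\Lambda$ such that

$$\|\alpha-\beta^+\|_{L^2(J')}\le\Lambda e_h,\qquad\big\|Q_h(u_d-p_h)|_\tau\big\|_{H^2(J')}\le\Lambda\tag{19}$$

outside a family of triangles of total area at most $|G|/8$. Fix a triangle satisfying (19). Then $|\beta'(t)-\beta'(s)|\le C|t-s|^{1/2}$ on $J'$.

Pick $x_\tau\in\tau$ and set

$$t_0=\sigma(x_\tau),\qquad k=w_t(x_\tau,t_0)\ge k_0,\qquad I=[t_0-4\eta,t_0+4\eta].$$

Choose first $\eta$ and then $h_0$, independently of $\tau$ and of the mesh, so that $I\subset J'$ and

$$\operatorname{osc}_I\beta'\le\frac k{40},\qquad|w_t-k|\le\frac k{40}\ \text{ on }\tau\times I,\qquad|\sigma-t_0|\le\eta\ \text{ on }\tau.$$

Then $[t_1,t_2]\subset I$, and (18) gives

$$|\alpha'-k\Theta|\le k/40\quad\text{on }I.\tag{20}$$

*Step 2: the slope of $\beta$.* On $[t_0+\eta,t_0+4\eta]$ we have $\Theta=1$, and hence $\alpha'\ge39k/40$. Thus $\alpha\ge k\eta/2$ on $[t_0+2\eta,t_0+4\eta]$. By (19), the first and last quarters of this last interval contain points $s_1$ and $s_2$ with

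$$|\alpha(s_i)-\beta^+(s_i)|\le(2/\eta)^{1/2}\Lambda e_0\le k_0\eta/80.$$

The last inequality fixes $e_0$. It follows that $\beta(s_i)>0$. Since $s_2-s_1\ge\eta$, the difference quotient of $\beta$ between these points is at least $38k/40$. Therefore

$$\beta'\ge37k/40\quad\text{on }I.\tag{21}$$

*Step 3: the mismatch.* By (20),

$$\Big(\frac16-\frac1{40}\Big)k\le\alpha'\le\Big(\frac56+\frac1{40}\Big)k\quad\text{on }[t_1,t_2].$$

Since $\beta$ is increasing, either $\beta\le0$ on the first half of $[t_1,t_2]$, or $\beta\ge0$ on the second half. In the first case $(\alpha-\beta^+)'\ge k/15$ on that half. In the second case $(\alpha-\beta^+)'\le-k/15$ on that half, by (21). In both cases,

$$\Lambda^2e_h^2\ge\int_{t_1}^{t_2}(\alpha-\beta^+)^2dt\ge\frac1{12}\Big(\frac{k_0}{15}\Big)^2\Big(\frac{t_2-t_1}2\Big)^3.$$

This proves the first assertion.

*Step 4: piecewise polynomials.* Let $\tau\subset G$ and $t\in[t_1,t_2]$. Then $u(t)$ vanishes on a set $Z\subset\tau$ with $|Z|\ge|\tau|/6$. The Remez inequality [16] states that

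$$\sup_\tau|P|\le(8|\tau|/|Y|)^\ell\sup_Y|P|$$

for polynomials $P$ of degree at most $\ell$ and sets $Y\subset\tau$ of positive measure. We apply it on the part of $Z$ where $v(t)^2$ is at most twice its mean over $Z$. This gives

$$\|v(t)\|_{L^2(\tau)}\le C\|v(t)\|_{L^2(Z)}\le C\|(u-v)(t)\|_{L^2(\tau)}.$$

Hence $|\tau|\alpha(t)^2\le\|u(t)\|_{L^2(\tau)}^2\le C\|(u-v)(t)\|^2_{L^2(\tau)}$. By (18), $\alpha(t)\ge k_0(t-t_1)/6$, so

$$\sum_{\tau\subset G}|\tau|(t_2-t_1)^3\le C\|u-v\|_T^2.$$

Chebyshev's inequality completes the proof. □

**Lemma 6.** *If $u_d$ is constant and $r=1$, then (A5) holds.*

*Proof.* Suppose not. Since $D^2z=-D^2p$, we then have $D^2z\,\nabla^\perp z=0$ at every moving point. At a fixed time, $\nabla z$ is therefore constant along each arc of moving points, and the arc is straight.

Choose coordinates such that $(0,t_*)$ is moving and $\nabla z(0,t_*)=(\gamma,0)$. Let $\Sigma$ be the largest open interval containing $0$ such that $((0,s),t_*)$ is moving, with $\nabla z=(\gamma,0)$, for all $s\in\Sigma$. Near each of these points the zero set is a graph $x_1=\xi(x_2,t)$ that is affine in $x_2$ for every $t$. Hence $z_t((0,s),t_*)=-\gamma\xi_t(s,t_*)$ is affine on $\Sigma$.

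This affine function vanishes at both ends of $\Sigma$. At an end in $\Omega$ this follows from maximality, and at an end on $\partial\Omega$ it follows from $p|_{\partial\Omega}=0$. Thus $z_t(0,t_*)=0$, a contradiction. □

## 4. Sharp Superconvergence Orders

We begin with the control variable. The first theorem needs only (A1) and (A2).

**Theorem 7.** *There are $c,h_0>0$ such that every discrete solution on every triangulation with $h\le h_0$ satisfies*

$$e_h\ge c\,(\kappa N)^{-3/4}\qquad\text{if }r\ge1,\tag{22}$$

$$e_h\ge c\,N^{-3/4}\qquad\text{if }r=2.\tag{23}$$

*Both bounds also hold for $\|u-v\|_T$, with $c$ depending on $\ell$, whenever $v$ is a polynomial in $x$ of degree at most $\ell$ on each triangle.*

*Proof.* Let $r\ge1$. Take for $\psi_1$ the arrival time at a moving point, and for $\psi_2$ a linear function with independent gradient. Lemma 5 and Lemma 4(ii) give $\kappa Ne_h^{4/3}\ge c$.

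If $r=2$, there are two moving points over the same $x_*$ whose arrival times have independent gradients. Apply Lemma 5 to both on a common disc. Lemma 4(i) then gives $Ne_h^{4/3}\ge c$. The statement about $v$ follows in the same way from the second part of Lemma 5. □

On quasi-uniform meshes, (22) reads $e_h\ge ch^{3/2}$. So the order in [4, Theorem 3] cannot be raised for any problem of our class that has a moving point. The last statement of the theorem extends the barrier to every recovery procedure whose output is piecewise polynomial of fixed degree on $T_h$.

We now construct optimal meshes. The case $r=0$ adapts the local refinement idea of [11].

**Theorem 8.** *Assume (A3), and also (A4) if $r\le1$. For every sufficiently large $n$, there is a triangulation with $N\le n$ and $h\le Cn^{-3/8}$ on which the discrete problem has a local minimizer satisfying*

$$E_h\le Cn^{-6/(6+r)}.\tag{24}$$

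*Proof.* By Lemma 2, it suffices to construct, for small $H$, a refinement of $T_H$ with

$$N\le CH^{-2-r/3},\qquad d\le CH^2.\tag{25}$$

We then choose $H$ comparable to $n^{-3/(6+r)}$.

*Step 1: the meshes.* Let $m=\lceil H^{-1/3}\rceil$. Each triangle $D\in T_H$ is treated in one of three ways:

- It is left whole.
- It is *sliced* into $m$ pieces by equidistant lines orthogonal to a unit vector $\nu_D$. Each piece has width at most $H^{4/3}$ in the direction $\nu_D$.
- It is *fully refined* into $m^2$ congruent triangles of diameter at most $H^{4/3}$.

This gives $P$ convex polygons, each with at most five vertices. Join the barycenter of each polygon to all vertices on its boundary, including those of its neighbors. The result is a conforming refinement $T_h$ of $T_H$. The planar graph formed by the polygons has at most $5P$ vertices, and hence at most $15P$ edges. Therefore $N\le30P$.

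*Step 2: a sufficient condition for $d\le CH^2$.* Call $\tau$ *cut* at time $t\in(0,T)$ if $z(\cdot,t)$ takes both signs on it. If $\tau$ is not cut, Taylor expansion of $\Phi$ about $Q_hz$ gives $|Q_hu-\hat u|\le CH^2$ on $\tau$. If it is cut, then

$$|Q_hu-\hat u|\le C\omega,\qquad |z|\le\omega\quad\text{on }\tau,\qquad\text{where }\omega=\operatorname{osc}_\tau z(\cdot,t).$$

We shall arrange that every cut triangle satisfies

$$\omega\le H^{4/3}|\nabla z(x,t)|+CH^{3/2}\qquad\text{for all }x\in\tau.\tag{26}$$

Where the first term is the larger one, $|z|\le\omega\le2H^{4/3}|\nabla z|$. By Lemma 3, these points contribute at most $CH^{8/3}H^{4/3}=CH^4$ to $d^2$. At the other points, $|z|\le\omega\le CH^{3/2}$. By (A4), they contribute at most $CH^3H^{5/4}$. Thus (26) implies $d\le CH^2$.

In a fully refined triangle $D$, (26) holds with $CH^{8/3}$ as the last term. It also holds in any $D$ at a time when $|\nabla z|\le CH^{1/2}$ at some point of $D$.

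*Step 3: the case $r=2$.* Refine every $D$ fully. Then $P\le CH^{-8/3}$. Because the last term of (26) is now $CH^{8/3}$, Step 2 gives $d\le CH^2$ without (A4).

*Step 4: the case $r=0$.* Refine $D$ fully if there are an interior point $x_0$ of $D$ and a time $t_0\in(0,T)$ with

$$z(x_0,t_0)=0,\qquad|\nabla z(x_0,t_0)|\ge H^{1/2}.$$

Leave the other triangles whole. A cut triangle has a zero in its interior, so (26) holds.

To count the refined triangles, group them according to $\gamma\le|\nabla z(x_0,t_0)|<2\gamma$, where $\gamma=2^iH^{1/2}\le L$ and $i\ge0$. On the interval

$$I=\{t\in(0,T):|t-t_0|<\gamma/(2L)\}$$

we have $\gamma/2\le|\nabla z(x_0,t)|\le3\gamma$, and $|I|\ge c\gamma$.

Near a zero $(x_0,t)$ with $t\in I$, the zero set is a graph over time and one space variable. Since $r=0$, we have $z_t=0$ on this graph, so it is independent of time. The zeros of $z(x_0,\cdot)$ thus form an open and closed subset of $I$, and hence fill $I$.

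Consequently $|z|\le C\gamma H$ on $D\times I$. By (A4), the triangles of one group have total area at most $C(\gamma H)^{5/6}/\gamma$. Summing over $i$ gives area at most $CH^{3/4}$. Hence

$$P\le CH^{-2}(1+H^{3/4}m^2)\le CH^{-2}.$$

*Step 5: the case $r=1$.* Let $x_D$ be the barycenter of $D$. Refine $D$ fully if one of the following holds:

(a) For some $t\in J$, $\ |z(x_D,t)|\le LH$ and $|z_t(x_D,t)|\le H^{1/2}$.

(b) For $t=0$ or $t=T$, $\ |z(x_D,t)|\le4H|\nabla z(x_D,t)|$ and $|\nabla z(x_D,t)|\ge2LH^{1/2}$.

Slice every other $D$, choosing $\nu_D$ with $S(x_D)\subset\mathbb R\nu_D$. This is possible because $r=1$.

In case (a), Taylor's formula gives $|z|\le CH$ on $D\times\{s\in J:|s-t|\le H^{1/2}\}$. By (A4), these triangles have total area at most $CH^{5/6-1/2}=CH^{1/3}$.

In case (b), we have $|z|\le11H|\nabla z|$ and $|\nabla z|\ge H^{1/2}$ on $D\times\{t\}$. By Lemma 3, these triangles have total area at most $CH^{1/2}$. Therefore

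$$P\le CH^{-2}(m+H^{1/3}m^2)\le CH^{-7/3}.$$

It remains to prove (26) when $\tau$ lies in a sliced triangle $D$ and is cut at time $t$. Put $\gamma=|\nabla z(x_D,t)|$. By Step 2, we may assume $\gamma\ge4L^2H^{1/2}$. Since $z(\cdot,t)$ has a zero in $D$,

$$|z(x_D,t)|\le H\min(L,2\gamma).$$

Starting from $t$, move in the time direction in which $|z(x_D,\cdot)|$ decreases. Stop at the first time $t'$ that is a zero or an endpoint of $J$. Since (a) fails, the rate of decrease exceeds $H^{1/2}$. Hence

$$|t'-t|\le LH^{1/2},\qquad|\nabla z(x_D,t')-\nabla z(x_D,t)|\le L^2H^{1/2}\le\gamma/4.$$

If $t'$ were an endpoint, these bounds and $|z(x_D,t')|\le2H\gamma$ would give (b). So $(x_D,t')$ is a moving point, and $b=\nabla z(x_D,t')$ is parallel to $\nu_D$. Moreover, $|\nabla z(\cdot,t)-b|\le CH^{1/2}$ on $D$. It follows that $\omega\le|b|H^{4/3}+CH^{3/2}$, which gives (26). This proves (25) in all three cases. □

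Finally, we use the state variables to show that these meshes have the best possible order.

**Theorem 9.** *Assume (A5). There are $c,h_0>0$ such that every discrete solution on every triangulation with $h\le h_0$ satisfies*

$$E_h\ge cN^{-6/(6+r)}.\tag{27}$$

*Proof.* For $r=2$ this follows from (23).

Let $w=y(t)$ or $w=p(t)$ for any fixed $t$. By (8) and continuity in time, $\|w-R_hw\|\le E_h$. Since $\nabla R_hw$ is piecewise constant,

$$\|\nabla w-Q_h\nabla w\|^2\le\|\nabla(w-R_hw)\|^2\le Ca(w,w-R_hw)\le C\|w\|_2\|w-R_hw\|\le CE_h.$$

By (17), the mesh resolves both $\partial_1w$ and $\partial_2w$ to within $CE_h^{1/2}$ on any fixed disc.

Let $r=1$, and take $w$ and $(x_*,t_*)$ from (A5). For some $i$, the gradients of $\partial_iw$ and of the arrival time are independent at $x_*$. Lemma 5 and Lemma 4(i) give

$$N\,E_h^{2/3}E_h^{1/2}\ge c,$$

that is, $E_h\ge cN^{-6/7}$.

Let $r=0$, and choose $w\not\equiv0$. Changing its sign if necessary, we may assume $\max w>0$. For small $\varepsilon>0$, the function $w+\varepsilon|x|^2$ has an interior maximum $x_*$, where $D^2w$ is negative definite. Lemma 4(i), applied to $\partial_1w$ and $\partial_2w$, gives $NE_h\ge c$. □

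For $r=1$, (22) also shows that any meshes attaining the order $N^{-6/7}$ must satisfy $\kappa\ge cN^{1/7}$.

## 5. Examples

*Example 10.* All three orders occur for the state equation of the numerical example in [4]. Let

$$\Omega=(0,1)^2,\quad T=1,\quad A=I,\quad\phi(y)=y^3,\quad g(y)=\tfrac12y^2,\quad j(u)=\tfrac12u^2.$$

Put $s=\sin\pi x_1\sin\pi x_2$, $y=ts$, and $p=(1-t)s$. Given a smooth function $z$, set $u=z^+$ and $u_d=z+p$, and define $f$ and $y_d$ by (3) and (4). Then (A1) and (A2) hold.

By the implicit function theorem in $L^2(J;H^2)\cap H^1(J;L^2)$, the functional $\mathcal J$ is $C^2$ on $L^2(\Omega_T)$. If $\xi$ is the linearized state in the direction $v$, then

$$\mathcal J''(u)[v,v]=\|v\|_T^2+\int_{\Omega_T}(1-6yp)\xi^2,\qquad\|\xi\|_T\le\frac{\|v\|_T}{2\pi^2}.$$

Since $6yp\le3/2$, (A3) holds. We consider three choices of $z$.

1. Let $z=\frac12-s$. This is exactly [4, Example 5]. Its control does not depend on time, so $r=0$.
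2. Let $z=\frac14(1+t)-s$. Each point is crossed at most once, so $r=1$. At a moving point on the diagonal, the tangent $(1,-1)$ is an eigenvector of $D^2s$ with eigenvalue $-\pi^2$. Hence (A5) holds.
3. Let $z=(x_1-\frac{1+t}3)^2+(x_2-\frac12)^2-\frac1{25}$. The circles at $t=\frac14$ and $t=\frac34$ meet transversally on the line $x_1=\frac12$, with $z_t\ne0$ at both times. Hence $r=2$.

In each case $\nabla z\ne0$ on the zero set, so (A4) holds. By Theorems 8 and 9, the best orders of $E_h$ are $N^{-1}$, $N^{-6/7}$, and $N^{-3/4}$, respectively.

*Example 11.* The order $N^{-6/7}$ can be optimal for the control error $e_h$ alone. Let $\Omega=(0,\pi)^2$, $T=1$, $A=I$, and $\phi=0$, with $g$ and $j$ as above.

Choose finitely many eigenfunctions $\varphi_i$ of the form $\sin kx_1\sin lx_2$, with eigenvalues $\lambda_i$, such that

$$\sum_i|D^2\varphi_i(x)\xi|^2\ge c|\xi|^2\qquad(x\in\overline\Omega,\ \xi\in\mathbb R^2).\tag{28}$$

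By compactness, it suffices that at each point some finite combination of such functions has a nonsingular Hessian. In the interior this holds because the sine series of a function in $C_c^\infty(\Omega)$ converges in $C^2$. On the boundary, the diagonal entries vanish and the mixed derivative is nonzero for suitable $k,l\in\{1,2\}$.

Take orthonormal functions $b_i\in C_c^\infty(\frac12,1)$, and put $\psi=\sum_ib_i\varphi_i$. For a constant $M$ fixed below, set

$$y=0,\qquad p=M\psi,\qquad z=10t-1-x_1,\qquad u=z^+.$$

The corresponding data are $y_0=0$, $f=-u$, $y_d=p_t+\Delta p$, and $u_d=z+p$. The problem is uniformly convex, (A1)–(A4) hold, and $r=1$. We claim that, for suitable $M$ and $h_0$,

$$e_h\ge cN^{-6/7}\qquad\text{on every triangulation with }h\le h_0.\tag{29}$$

We may assume $e_h\le1$. Below, $C$ is independent of $M$, while $C_M$ may depend on it. Put

$$\varepsilon^2=\sum_i\|\nabla(\varphi_i-R_h\varphi_i)\|^2\le C.$$

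If $x_\tau$ is the barycenter of $\tau$, then $\int_\tau|x-x_\tau|^2\ge|\tau|h_\tau^2/36$. Taylor's formula and (28) therefore give, for small $h$,

$$\varepsilon^2\ge\sum_i\|\nabla\varphi_i-Q_h\nabla\varphi_i\|^2\ge c\sum_\tau|\tau|h_\tau^2.$$

Hence

$$\|v-Q_hv\|\le C\varepsilon\|\nabla v\|_{L^\infty}\qquad\text{for all Lipschitz }v.\tag{30}$$

Let $\zeta=p_h-p$. Applying (10) to $y_h$ and to $p_h-R_hp$, we find

$$\|y_h\|_T\le C(e_h+\varepsilon),\qquad\|\nabla\zeta\|_T\le C_M(e_h+\varepsilon).$$

We test the equation for $\zeta$ with $R_h\psi$ and use

$$a(\zeta,R_h\psi)=-(\zeta,\Delta\psi)+M\|\nabla(\psi-R_h\psi)\|^2.$$

After integration in time, this gives

$$M\varepsilon^2=\int_0^1(y_h,R_h\psi)\,dt+\int_{1/2}^1(\zeta,\Delta\psi-R_h\psi_t)\,dt.\tag{31}$$

To bound the first integral, let $Y_i=(y_h,R_h\varphi_i)$. Then $Y_i(0)=0$ and

$$Y_i'+\lambda_iY_i=(u_h-Q_hu,R_h\varphi_i)+(Q_hu-u,R_h\varphi_i-Q_h\varphi_i)+\lambda_i(y_h,R_h\varphi_i-\varphi_i).$$

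The right side has $L^2(J)$ norm at most $C(e_h+\varepsilon^2)$. So the first integral in (31) is at most $C(e_h+\varepsilon^2)$.

For the second integral, let $\Omega'=\Omega\times(\frac12,1)$. There $u=z>\frac12$, so the set $Z\subset\Omega'$ on which $u_h=0$ has measure at most $4e_h^2$. On $\Omega'\setminus Z$, (7) gives $Q_h\zeta=Q_hu-u_h$. By Lemma 1, $\|\zeta\|_{L^4(\Omega_T)}\le C_M$. Hölder's and Poincaré's inequalities now yield

$$\|Q_h\zeta\|_{L^1(\Omega')}\le C_Me_h,\qquad\|\zeta\|_{L^2(\Omega')}\le C_M(e_h^{1/2}+h\varepsilon).$$

With $\chi=\Delta\psi-\psi_t$, we have $\|\Delta\psi-R_h\psi_t-Q_h\chi\|_T\le C\varepsilon$ and $(\zeta,Q_h\chi)=(Q_h\zeta,\chi)$. The second integral is therefore at most $C_M(e_h+\varepsilon e_h^{1/2}+h\varepsilon^2)$.

By Young's inequality, (31) becomes

$$M\varepsilon^2\le(C_0+C_Mh)\varepsilon^2+C_Me_h,$$

with $C_0$ independent of $M$. Choose $M=C_0+2$, and then $h_0\le1/C_M$. It follows that $\varepsilon^2\le C_Me_h$.

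By (30) and (17), the mesh resolves the function $x_2$ to within $C_Me_h^{1/2}$. By Lemma 5, it resolves the arrival time $(1+x_1)/10$ to within $C_Me_h^{2/3}$. Lemma 4(i) proves (29), and Theorem 8 shows that this order is attained.

## 6. Conclusion

Under (A1)–(A5), the best order of $E_h$ on sufficiently fine time-independent triangulations is $N^{-6/(6+r)}$. The order $3/2$ of Dai and Chen is optimal on shape-regular meshes whenever $r\ge1$, and on arbitrary triangulations exactly when $r=2$.

For $r\le1$, the general matching lower bound concerns $E_h$. For the control alone, we proved the lower bound $N^{-6/7}$ only in Example 11. The optimal meshes are built from the exact switching function and satisfy no angle condition. We leave open whether an adaptive algorithm can attain the order $N^{-6/7}$, and what the corresponding orders are in three dimensions.

## References

[1] R. Li, W. Liu, and N. Yan, "A posteriori error estimates of recovery type for distributed convex optimal control problems," *Journal of Scientific Computing*, vol. 33, pp. 155–182, 2007.

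[2] Y. Chen and Y. Dai, "Superconvergence for optimal control problems governed by semi-linear elliptic equations," *Journal of Scientific Computing*, vol. 39, pp. 206–221, 2009.

[3] C. Hou, Y. Chen, and Z. Lu, "Superconvergence property of finite element methods for parabolic optimal control problems," *Journal of Industrial and Management Optimization*, vol. 7, pp. 927–945, 2011.

[4] Y. Dai and Y. Chen, "Superconvergence for general convex optimal control problems governed by semilinear parabolic equations," *ISRN Applied Mathematics*, vol. 2014, 2014.

[5] C. Meyer and A. Rösch, "Superconvergence properties of optimal control problems," *SIAM Journal on Control and Optimization*, vol. 43, pp. 970–985, 2004.

[6] M. Hinze, "A variational discretization concept in control constrained optimization: the linear-quadratic case," *Computational Optimization and Applications*, vol. 30, pp. 45–61, 2005.

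[7] K. Krumbiegel and J. Pfefferer, "Superconvergence for Neumann boundary control problems governed by semilinear elliptic equations," arXiv:1311.6282.

[8] J. Droniou, N. Nataraj, and D. Shylaja, "The gradient discretisation method for optimal control problems, with super-convergence for non-conforming finite elements and mixed-hybrid mimetic finite differences," arXiv:1608.01726.

[9] D. Meidner and B. Vexler, "A priori error estimates for space-time finite element discretization of parabolic optimal control problems. II. Problems with control constraints," *SIAM Journal on Control and Optimization*, vol. 47, pp. 1301–1329, 2008.

[10] I. Neitzel and B. Vexler, "A priori error estimates for space-time finite element discretization of semilinear parabolic optimal control problems," *Numerische Mathematik*, vol. 120, pp. 345–386, 2012.

[11] R. Schneider and G. Wachsmuth, "Achieving optimal convergence order for FEM in control constrained optimal control problems," *Proceedings in Applied Mathematics and Mechanics*, vol. 15, 2015.

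[12] F. Alauzet, P. J. Frey, P. L. George, and B. Mohammadi, "3D transient fixed point mesh adaptation for time-dependent problems: application to CFD simulations," *Journal of Computational Physics*, vol. 222, pp. 592–623, 2007.

[13] A. Hannukainen, S. Korotov, and M. Křížek, "The maximum angle condition is not necessary for convergence of the finite element method," *Numerische Mathematik*, vol. 120, pp. 79–88, 2012.

[14] L. E. Payne and H. F. Weinberger, "An optimal Poincaré inequality for convex domains," *Archive for Rational Mechanics and Analysis*, vol. 5, pp. 286–292, 1960.

[15] G. Savaré, "On the regularity of the positive part of functions," *Nonlinear Analysis*, vol. 27, pp. 1055–1074, 1996.

[16] Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Mathematics of the USSR-Izvestiya*, vol. 7, pp. 345–356, 1973.
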